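# How Many Hidden States Does Hindsight Need? A Square-Root Threshold for Time-Homogeneous Posterior Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior value functions (Nota et al., 2021) lower the variance of advantage estimates by attributing the randomness of an MDP to a hidden state. Any POMDP that reproduces the MDP's histories may be used. We ask how large that POMDP must be when both processes are finite and time-homogeneous. If the expected remaining episode length is at most $T$ and temporal-difference errors are at most $\Delta$, the usual advantage estimator has variance at most $\Delta^2T$. We prove that every such POMDP with at most $T^{1/2-\varepsilon}$ states removes only $o(\Delta^2T)$ of it. The exponent is exact: when rewards are fair coin flips, $\omega(\sqrt T)$ states remove all but a vanishing fraction.

We also show that the Hellman–Cover bound of finite-memory statistics fails for these models. In the coin example, a $K$-state machine that reads the episode backward removes variance $O(K^2)$. We construct POMDPs with $K$ hidden states that remove $\Omega(K^4)$ when $T$ is at least a suitable exponential in $K$, and $\Omega(K^{4-\varepsilon})$ when $T$ is at least a suitable polynomial.

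## 1. Introduction

A policy gradient agent judges an action by comparing the return with a baseline. Much of that difference is luck, and a baseline computed after the episode can subtract some of it. Nota et al. (2021) do this by supposing that the luck was already present in a hidden state, which the agent infers afterward. The hidden state need not be real, since every model with the correct distribution over histories gives an unbiased baseline. Their theorems show that no such model increases the variance of the advantage estimator. They do not say how much a model of a given size can decrease it.

Consider a long drive through many traffic lights, each of which saves or costs a minute. A single traffic jam can be explained by one hidden bit. To explain a thousand lights, a model might keep a tally of the minutes still to be saved or lost. After $T$ lights the tally ranges over about $\sqrt T$ values. Could a cleverer model be much smaller?

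If the hidden state is computed by a machine that reads the episode backward, a theorem of Hellman and Cover (1970) says no. However, the models allowed by Nota et al. are generators of episodes, whose states may both anticipate the future and remember the past. We show that such models can be polynomially more powerful than any backward machine of the same size. We prove that, even so, no time-homogeneous model with at most $T^{1/2-\varepsilon}$ states removes a constant fraction of the variance of the drive. The lower bound extends to every finite time-homogeneous MDP with bounded temporal-difference errors.

## 2. Background and Notation

The environment is a finite, fully observable MDP with non-terminal observations $\mathcal O$ and a time-independent transition kernel. The agent follows a fixed policy $\pi_\theta(O_t,\cdot)$. We write $\tau$ for the episode length, $H$ for the observed history, $G_t$ for the return from time $t$, and $v(o)$ for the value function, which is zero at termination.

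Let $T$ and $\Delta$ be numbers such that
$$
\mathbb E[\tau\mid O_0=o]\le T\quad\text{for all }o,\qquad |\delta_t|\le\Delta,\quad\text{where }\ \delta_t:=R_t+v(O_{t+1})-v(O_t).
$$
The $\delta_t$ are martingale differences, so $\operatorname{Var}(G_t-v(O_t))\le\Delta^2T\Pr(\tau>t)$.

### 2.1. Hindsight Models

A *hindsight model* is a POMDP with state $S_t=(O_t,Z_t)$ whose histories have the same law as the MDP's. This is the condition in Theorem 4 of Nota et al. The hidden component $Z_t$ takes $K$ values, and $(R_t,S_{t+1})$ is drawn from a time-independent kernel given $(S_t,A_t)$.

The model's *posterior value function* is $u_t(H):=\mathbb E[v(S_t)\mid H]$, where $v(S_t):=\mathbb E[G_t\mid S_t]$. Its benefit is
$$
\mathrm{Gain}_t:=\operatorname{Var}(G_t-v(O_t))-\operatorname{Var}(G_t-u_t(H)).
$$
Let $V_t:=v(S_t)-v(O_t)$. Since $G_t-v(O_t)$ is a function of $H$ with conditional mean $V_t$ given $S_t$, expanding the square gives $\mathrm{Gain}_t=2\mathbb EV_t^2-\mathbb E\big[\mathbb E[V_t\mid H]^2\big]$. Hence
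$$
\mathbb EV_t^2\le \mathrm{Gain}_t\le 2\,\mathbb EV_t^2. \tag{1}
$$

### 2.2. The Coin MDP

Our running example has one non-terminal observation and no choice of action. Each step pays an independent fair reward of $\pm1$, after which the episode ends with probability $1/T$. Thus $v(O_t)=0$ and $\operatorname{Var}(G_0)=T$.

A *backward model* draws $Z_t$ from a fixed kernel given $(R_t,Z_{t+1})$, starting from a dummy value at the end of the episode. Every backward model is a hindsight model (Lemma B.1, applied to a simplex).

## 3. The Square-Root Threshold

The main result says that small models do almost nothing, however they are designed.

**Theorem 1.** *For all $\varepsilon,\eta>0$ there is a $T_0$, depending on nothing else, with the following property. In the setting of Section 2, if $T\ge T_0$, then every hindsight model with $|\mathcal O|K\le T^{1/2-\varepsilon}$ satisfies*
$$
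\mathrm{Gain}_t\le\eta\,\Delta^2T\Pr(\tau>t)\qquad\text{for all }t.
$$

*Proof.* Given in Supplement A. □

The proof examines the model at every time scale. Sampling the hidden state more often can only increase the explained share of the variance, so that share is nearly constant across most scales. At such a scale, the explained part of the return is essentially a function of the current state and one reference state. A deconvolution argument shows that this part is also Gaussian. It therefore spreads over about $\sqrt B$ distinguishable values whenever the time scale grows by a factor $B$, and these factors multiply across scales.

The conclusion carries over to the gradient estimate for a whole episode.

**Corollary 1.** *Let $\psi_t:=\partial\ln\pi_\theta(O_t,A_t)/\partial\theta$ satisfy $\|\psi_t\|\le1$. Under the conditions of Theorem 1,*
$$
\mathbb E\Big\|\sum_t(G_t-u_t(H))\psi_t-\sum_t(G_t-v(O_t))\psi_t\Big\|^2\le\eta\,\Delta^2T^2 .
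$$

*Proof.* The difference is $-\mathbb E[\sum_tV_t\psi_t\mid H]$. The terms $V_t\psi_t$ are orthogonal, because $\psi_t$ has mean zero given $S_t$ and everything before it. Apply Jensen's inequality, (1) and Theorem 1. □

For comparison, give the coin MDP two equally likely actions that have no effect, with $\psi_t=\pm1$. The usual estimator then has variance exactly $T^2$, and small hindsight models leave it at $(1-o(1))T^2$.

The exponent $1/2$ cannot be raised.

**Theorem 2.** *For each $K\ge3$, the coin MDP has a backward model with at most $K$ hidden states and $\operatorname{Var}(G_0-u_0(H))=O(T^2/K^2)$.*

*Proof.* Let $k=\lfloor(K-1)/2\rfloor$. Set $Z_\tau=0$, and let $Z_t$ be $R_t+Z_{t+1}$ clipped to $[-k,k]$. Put $G^*=\max_t|G_t|$. Then $Z_0=G_0$ unless $G^*>k$, in which case $|G_0-Z_0|\le2G^*$. By Doob's inequality,
$$
T-\mathbb EV_0^2\le\mathbb E(G_0-Z_0)^2\le4\,\mathbb E[(G^*)^4]/k^2=O(T^2/k^2).
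$$
Now use (1). □

## 4. Models That Beat Every Backward Machine

For backward models of the coin MDP, Theorem 1 follows from a classical bound. We state it in our notation and recall the spanning-tree argument of Leighton and Rivest (1986).

**Proposition 1 (Hellman–Cover bound).** *Every backward model of the coin MDP has $\mathbb EV_0^2\le(K-1)^2$.*

*Proof.* Give the rewards mean $\beta$. The law of $Z_0$ is then the unique stationary law of a $K$-state chain with restarts, whose transition probabilities are nonnegative combinations of $1+\beta$ and $1-\beta$. By the Markov chain tree theorem, $\Pr_\beta(Z_0=z)$ is proportional to a homogeneous polynomial of degree $K-1$ in these two quantities, with nonnegative coefficients. Its logarithmic derivative at $\beta=0$ lies in $[-(K-1),K-1]$. Since $\mathbb E[G_0\mid Z_0=z]=\partial_\beta\ln\Pr_\beta(Z_0=z)|_{\beta=0}$, the values of $V_0$ lie in an interval of length $2(K-1)$. □

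One might expect the same bound for all hindsight models, which would give a short proof of Theorem 1. It is false.

**Theorem 3.** *There are constants $c,C>0$, and constants $c_\varepsilon,C_\varepsilon>0$ for each $\varepsilon\in(0,1)$, such that for all sufficiently large $K$ the coin MDP has hindsight models with at most $K$ hidden states and*

*(a) $\mathrm{Gain}_0\ge cK^4$, whenever $T\ge e^{CK}$;*

*(b) $\mathrm{Gain}_0\ge c_\varepsilon K^{4-\varepsilon}$, whenever $T\ge K^{C_\varepsilon}$.*

*Proof.* Given in Supplement B. □

The construction uses a test on the rewards that a machine can run with a counter of size about $d$. Requiring $d$ consecutive passes makes the test $d$ times more sensitive to their sum. A machine must then store both the counter and the number of passes so far, for about $d^2$ states. A generator can decide in advance whether the test will pass. Our test is chosen so that generating a pass takes only two states per stage. Generating a failure needs the counter, but not the stage number. The costs therefore add, giving $O(d)$ states.

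For a fixed $K$, the gain nevertheless stays bounded as the horizon grows.

**Theorem 4.** *For every $T$, every hindsight model of the coin MDP has $\mathrm{Gain}_0\le2\cdot4^K$.*

*Proof.* Given in Supplement B. □

## 5. Discussion and Future Work

The exact update of Nota et al., their Equation 14, takes time proportional to $K$. Even on the coin MDP, a constant-factor variance reduction forces this cost up to $T^{1/2-o(1)}$. That corresponds to only about $\frac12\log_2T$ bits of hidden state, so their sampling-based update is not ruled out.

Theorem 1 has three limitations. It gives no rate for the $o(\cdot)$ term. It is weak when termination itself causes a large temporal-difference error, because $\Delta$ is then large. It also says nothing when the timestep is part of the observation, because $|\mathcal O|$ is then at least the horizon. We leave the time-dependent case open, along with the gap between Theorems 3 and 4.

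## 6. Related Work

Nota et al. (2021) introduced the baselines studied here. Counterfactual credit assignment (Mesnard et al., 2021) extracts a hindsight statistic with, for example, a backward recurrent network, of which backward models are the finite-state analogue. Kim et al. (2026) obtain baselines from counterfactual world models. These papers give conditions for unbiasedness and variance reduction. We know of no earlier lower bound on the number of hidden states that covers all equivalent POMDPs.

The closest earlier result is the bound of Hellman and Cover (1970); Berg et al. (2023) survey the area. Aaronson and Drucker (2011) showed that quantum automata violate that bound, and Theorem 3 shows that classical hidden Markov generators do too. For time-dependent streaming algorithms, Braverman et al. (2020, 2024) proved that estimating a sum of coins takes $\Omega(\log T)$ bits in one or constantly many passes. Braverman et al. (2021) located the bias at which testing a coin starts to require polynomially many states. Those results concern algorithms that read their input, whereas Theorem 1 concerns generators.

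Several tools are borrowed. Adding information across time scales appears in Braverman et al. (2020) and in the local entropy averages of Hochman and Shmerkin (2012). Our deconvolution step is in the spirit of Cramér's decomposition theorem. Lemma B.1 is a form of the invariant-cone description of hidden Markov processes (Dharmadhikari, 1963; Heller, 1965). The two-state test was suggested by the stability theory of positive switched systems (Gurvits et al., 2007).

## 7. Conclusions

For time-homogeneous models and bounded temporal-difference errors, removing variance of order $T$ with a posterior value function requires $T^{1/2-o(1)}$ states. The coin MDP attains this exponent. Far below the threshold, the freedom to choose any equivalent POMDP still has value: on that MDP it yields polynomially more variance reduction than any backward machine of the same size.

---

# Supplemental Material

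All geometric variables take values in $\{1,2,\dots\}$. For a scalar random variable, $\|\cdot\|_2$ is the $L^2$ norm.

## A. Proof of Theorem 1

### A.1. Reduction to a Stationary Chain

A *coin generator* is a stationary finite Markov chain $(S_t)$ that emits a sign $X_t$ on each transition. We require that $(X_t,S_{t+1})$ depend on the past only through $S_t$, and that the signs be i.i.d. and fair. For an independent geometric time $\Lambda$ with mean $2^j$, define
$$
\Phi_j(s,s'):=\mathbb E\Big[\sum_{0\le t<\Lambda}X_t\,\Big|\,S_0=s,\ S_\Lambda=s'\Big],\qquad a_j:=2^{-j}\,\mathbb E\,\Phi_j(S_0,S_\Lambda)^2\in[0,1].
$$
The value of $\Lambda$ is not conditioned on. Set $\Phi_j=0$ on pairs of probability zero.

**Proposition A.** *Let $\varepsilon,\eta\in(0,1/2)$. For all sufficiently large $n$, every coin generator with $a_n\ge\eta$ has more than $2^{(1/2-\varepsilon)n}$ states.*

*Proof of Theorem 1 from Proposition A.* Scale so that $\Delta=1$, and assume $\varepsilon,\eta<1/2$. Conditioning on $\tau>t$ and using the law of $S_t$ as the initial distribution reduces the claim to $t=0$. By (1), and since $\eta$ is arbitrary, it suffices to rule out $\mathbb EV_0^2\ge\eta T$.

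Using fresh randomness, emit a sign $X_t$ with mean $\delta_t$ at each step. Restart the model whenever an episode ends. Each sign is fair given the earlier observations and signs, so the signs are i.i.d. The restarted chain has at most $|\mathcal O|K$ states and stationary law
$$
\mu(s)=\sum_t\Pr(S_t=s,\ t<\tau)\big/\mathbb E\tau .
$$
This is a mixture of the laws of $S_t$ given $\tau>t$, each of which produces fair i.i.d. signs. The stationary chain is therefore a coin generator.

Write $V(s)=\mathbb E[\sum_{t<\tau}X_t\mid S_0=s]$, so that $V_t=V(S_t)\mathbf 1_{t<\tau}$ within the first episode. Splitting this sum at time $t$ and applying Cauchy–Schwarz gives $\|V_0\|_2^2\le\|V_0\|_2(\sqrt t+\|V_t\|_2)$. Hence
$$
\mathbb E_\mu V^2\ge\frac1T\sum_{t\ge0}\big(\|V_0\|_2-\sqrt t\big)_+^2\ge\frac{\|V_0\|_2^4}{6T}\ge\frac{\eta^2T}{6}.
$$

Choose $n$ with $24T/\eta^2\le2^n\le48T/\eta^2$, and let $\Lambda$ have mean $2^n$. In the stationary chain, let $\tau$ be the time left in the current episode. Later signs are fair and independent of that episode, so
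$$
\mathbb E\Big[\sum_{0\le t<\Lambda}X_t\,\Big|\,S_0\Big]=V(S_0)-\mathbb E\Big[\sum_{\Lambda\le t<\tau}X_t\,\Big|\,S_0\Big].
$$
The last term has second moment at most
$$
\mathbb E(\tau-\Lambda)_+\le T\Pr(\Lambda<\tau)\le T^2/2^n\le\eta^2T/24 .
$$
By the triangle inequality, the left side has second moment at least $\eta^2T/24$. Thus $a_n\ge\eta^4/1152$. Since $2^n\ge T$, Proposition A gives $|\mathcal O|K>T^{1/2-\varepsilon}$ for large $T$, a contradiction. □

The rest of this supplement proves Proposition A. Fix a coin generator with $N$ states and $a_n\ge\eta$.

### A.2. Blocks and Flat Levels

Give every integer time an independent height, with $\Pr(\text{height}\ge j)=2^{-j}$. Times of height at least $j$ are *$j$-marks*. The intervals between consecutive $j$-marks are *$j$-blocks*.

Fix a level $l$. Let $\zeta=(\zeta_k)_{k\in\mathbb Z}$ be the stationary chain of states at successive $l$-marks. Let $\lambda_k$ and $\xi_k$ be the length and the sign sum of the block from $\zeta_k$ to $\zeta_{k+1}$. These pairs are i.i.d., with
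$$
\mathbb E\lambda_k=\mathbb E\xi_k^2=2^l,\qquad\operatorname{Var}\lambda_k\le4^l,\qquad\mathbb E\xi_k^4\le6\cdot4^l .
$$
They are also independent given $\zeta$, and the $k$th depends only on $(\zeta_k,\zeta_{k+1})$. Put
$$
\phi_k:=\mathbb E[\xi_k\mid\zeta],\qquad Y_m:=\sum_{0\le k<m}\phi_k,\qquad q_k:=\frac{\operatorname{Var}(\xi_k\mid\zeta)}{\mathbb E[\lambda_k\mid\zeta]} .
$$
So $Y_m$ is the explained part of the sum, and $q_k$ is the unexplained variance per step.

For $k\ne k'$ we have $\mathbb E\phi_k\phi_{k'}=\mathbb E\xi_k\xi_{k'}=0$, so $\mathbb EY_m^2=m2^la_l$. For $j>l$, a $j$-block consists of $M$ consecutive $l$-blocks, where $M$ is independent and geometric with mean $2^{j-l}$. Since $\Phi_j(\zeta_0,\zeta_M)=\mathbb E[Y_M\mid\zeta_0,\zeta_M]$,
$$
\mathbb E\big(Y_M-\Phi_j(\zeta_0,\zeta_M)\big)^2=2^j(a_l-a_j). \tag{2}
$$
In particular, $a_j$ is nonincreasing in $j$.

Let $Q_j$ be the value of $q$ for the $j$-block containing the step from time 0 to time 1. Reveal the end states of these blocks in the order $j=n,n-1,\dots,0$. Given what has been revealed down to level $l+1$, the interior of that block has the law of an ordinary block with the same end states, reweighted by its length, with the step placed uniformly inside it. The conditional mean of $Q_l$ is therefore
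$$
\frac{\mathbb E[\sum_{k<M}\lambda_kq_k\mid\zeta_0,\zeta_M]}{\mathbb E[\sum_{k<M}\lambda_k\mid\zeta_0,\zeta_M]}
=\frac{\mathbb E[\sum_{k<M}\operatorname{Var}(\xi_k\mid\zeta)\mid\zeta_0,\zeta_M]}{\mathbb E[\sum_{k<M}\lambda_k\mid\zeta_0,\zeta_M]}\le Q_{l+1},
$$
by the law of total variance. So $Q_n,\dots,Q_0$ is a nonnegative supermartingale. The same reweighting gives $\mathbb EQ_n=1-a_n\le1-\eta$. By the maximal inequality, the event
$$
\mathcal E:=\{Q_j<1-\eta/2\text{ for all }j\le n\}\quad\text{has}\quad\Pr(\mathcal E)\ge\eta/2. \tag{3}
$$

Write $\bar q=\min(q,1)$. The sequence $\bar Q_n,\dots,\bar Q_0$ is a supermartingale in $[0,1]$, so
$$
\mathbb E(\bar Q_l-\bar Q_{l+1})^2\le\mathbb E[\bar Q_l^2-\bar Q_{l+1}^2]+2\,\mathbb E[\bar Q_{l+1}-\bar Q_l].
$$
The nonnegative numbers $e_l:=a_l-a_{l+1}+\mathbb E(\bar Q_l-\bar Q_{l+1})^2$ therefore sum to at most 4.

Let $w=\lfloor n^{1/4}\rfloor$. Call a level $j$ *flat* if $w\le j<n-w$ and $\sum_{|l-j|\le w}e_l\le1/w$. All but $O(\sqrt n)$ levels are flat. From now on, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, in probability if it is random. The convergence is uniform over generators and flat levels, with all other parameters fixed.

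Let $j$ be flat and $l=j-r$, with $r$ fixed. An $(l+1)$-block has exactly two sub-blocks with probability $1/4$. Restricting to that event and using the triangle inequality,
$$
\sqrt{e_l}\ \ge\ \mathbb E|\bar Q_l-\bar Q_{l+1}|\ \ge\ 2^{-l-3}\,\mathbb E\big[\min(\lambda_0,\lambda_1)\,|\bar q_0-\bar q_1|\big].
$$
Also $\Pr(\lambda_k\le\alpha2^l)\le\alpha$ for every $\alpha>0$. It follows that $\bar q_1-\bar q_0=o(1)$, and by stationarity
$$
\bar q_k-\bar q_0=o(1)\qquad\text{for each fixed }k. \tag{4}
$$

### A.3. The Explained Part Is Spread Out

**Lemma A.1.** *Fix $B,D\ge1$. There is an $r$ such that the following holds for flat $j$ and $l=j-r$. Let $M,M'$ be geometric with mean $2^rB$, independent of each other and of the chain. Then*
$$
\Pr\big(|Y_{|M-M'|}|\le2D\,2^{j/2},\ q_0\le1-\eta/3\big)\le\frac{30D}{\sqrt{\eta B}}+o(1).
$$

*Proof.* In this proof, divide sums by $2^{l/2}$ and lengths by $2^l$. Let $f$ equal 1 on $[0,1-\eta/3]$, equal 0 on $[1-\eta/4,\infty)$, and be linear in between. We first show that, for fixed $m$ and $\omega$,
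$$
\Big|\mathbb E\big[f(q_0)e^{i\omega Y_m}\big]-\mathbb E\big[f(q_0)e^{-m\omega^2(1-q_0)/2}\big]\Big|\le Ce^{m\omega^2/2}\big(m|\omega|^3+\sqrt m\,\omega^2\big)+o(1), \tag{5}
$$
where $C$ is an absolute constant. Put $g(q)=f(q)e^{m\omega^2q/2}$, which is at most $e^{m\omega^2/2}$, and $\Sigma=\xi_0+\dots+\xi_{m-1}$. We evaluate $I:=\mathbb E[g(q_0)e^{i\omega\Sigma}]$ in two ways.

*First evaluation.* Given $\zeta$, the $\xi_k$ are independent. Replace them one at a time by Gaussians with the same conditional mean and variance. Taylor's theorem bounds each change by a constant times $|\omega|^3\,\mathbb E[|\xi_k-\phi_k|^3\mid\zeta]$. Thus, up to an $L^1$ error of $O(m|\omega|^3)$,
$$
\mathbb E[e^{i\omega\Sigma}\mid\zeta]=\exp\Big(i\omega Y_m-\frac{\omega^2}2\sum_{k<m}q_k\,\mathbb E[\lambda_k\mid\zeta]\Big).
$$
Where $f(q_0)>0$, (4) gives $q_k=q_0+o(1)$. Moreover $\mathbb E\big|\sum_{k<m}\mathbb E[\lambda_k\mid\zeta]-m\big|\le\sqrt m$. Hence $I$ equals $\mathbb E[f(q_0)e^{i\omega Y_m}]$ up to an error of the form in (5).

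*Second evaluation.* Let $\Sigma_0,\dots,\Sigma_{J-1}$ be the sums over $J$ consecutive groups of $m$ blocks. The function $g$ is Lipschitz in $\bar q$, so stationarity and (4) give
$$
I=\mathbb E\Big[g(q_0)\,\frac1J\sum_{k<J}e^{i\omega\Sigma_k}\Big]+o(1).
$$
The $\Sigma_k$ are i.i.d., so the average is within $J^{-1/2}$ of $\mathbb Ee^{i\omega\Sigma}$ in $L^2$. Since $J$ is arbitrary, $I=\mathbb Eg(q_0)\,\mathbb Ee^{i\omega\Sigma}+o(1)$. Finally, $\mathbb Ee^{i\omega\Sigma}=e^{-m\omega^2/2}+O(m|\omega|^3)$. This proves (5).

Now average (5) over $m=|M-M'|$ and $\omega=W/(D2^{r/2})$, where $W$ is an independent standard normal. The left side of (5) never exceeds 2, so we may truncate its error terms at 2. As $r\to\infty$, the ratio $m/(2^rB)$ converges in law to a unit exponential. Hence $m\omega^2$ is tight, while $m|\omega|^3+\sqrt m\,\omega^2\to0$ in probability. By bounded convergence,
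$$
\mathbb E\Big[f(q_0)\exp\Big(-\frac{Y_m^2}{2D^22^r}\Big)\Big]\le\mathbb E\Big(1+\frac{\eta m}{4D^22^r}\Big)^{-1/2}+\epsilon_r+o(1),
$$
where $\epsilon_r\to0$ as $r\to\infty$. The expectation on the right converges to a limit of at most $2D\sqrt{\pi/(\eta B)}$. Fix $r$ so that the first two terms total at most $4D/\sqrt{\eta B}$. On the event in the lemma, the integrand on the left is at least $e^{-2}$, and $4e^2<30$. □

### A.4. Counting States

Let $B=2^b$ and $D=B^{\varepsilon/8}$, where $b$ is a large constant chosen below. Let $U_j$ be the state at the first $j$-mark after time 0. Let $p_j$ be the value of $\Pr(S_0=s\mid U_j)$ at $s=S_0$, and put $\rho_j:=p_{j+b}/p_j$.

The variables $S_0,U_j,U_{j+b}$ form a Markov chain. So for any set of states $\mathcal A$ determined by $(U_j,U_{j+b})$,
$$
\mathbb E\big[\rho_j\mathbf 1_{S_0\in\mathcal A}\mid U_j,U_{j+b}\big]\le\sum_{s\in\mathcal A}\Pr(S_0=s\mid U_{j+b}). \tag{6}
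$$
In particular, $\mathbb E\rho_j\le1$.

**Lemma A.2.** *For flat $j$,*
$$
\Pr\big(\mathcal E,\ \rho_j>3D^4/\sqrt B\big)\le12\eta^{-1/4}/D+o(1).
$$

*Proof.* Take $r$ from Lemma A.1 and let $l=j-r$. Give each state the position
$$
y(s):=2^{-j/2}\,\Phi_{j+b}(s,U_{j+b}).
$$
Cut the real line into cells of length $D$. Call a cell *heavy* if, given $U_{j+b}$, it contains $y(S_0)$ with probability more than $D^3/\sqrt B$. There are at most $\sqrt B/D^3$ heavy cells. By memorylessness, the $l$-marks after time 0 cut the future into ordinary $l$-blocks, the first of which starts at $S_0$.

*Step 1: the positions of $S_0$ and $U_j$ are close.* By (2), $y(S_0)$ is $2^{-j/2}$ times the sum of the $\phi_k$ up to the first $(j+b)$-mark, plus $o(1)$. The first $j$-mark is also a $(j+b)$-mark with probability $1/B$. Otherwise, the same description holds for $y(U_j)$, with the sum starting at that $j$-mark. The difference of the two scaled sums has second moment $a_l\le1$. By Chebyshev's inequality,
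$$
\Pr\big(|y(S_0)-y(U_j)|>D\big)\le1/B+4/D^2+o(1)\le5/D+o(1).
$$

*Step 2: on $\mathcal E$, the position of $S_0$ is rarely in a heavy cell.* Call an $l$-block *active* if its $q$ is at most $1-\eta/3$. By (4), the block starting at $S_0$ and the next block have values of $\bar q$ that differ by $o(1)$. The same is true of $\bar Q_l$ and that next block, because their joint law is the ordinary one reweighted by $\lambda_0/2^l$, which is bounded in $L^2$. So on $\mathcal E$, the block starting at $S_0$ is active except with probability $o(1)$.

Reindex the chain so that $U_{j+b}=\zeta_0$ and $S_0=\zeta_{-M}$, with $M$ independent of $\zeta$ and geometric with mean $2^rB$. For a cell $c$, define
$$
\nu(c):=\Pr\big(y(\zeta_{-M})\in c,\ q_{-M}\le1-\eta/3\ \big|\ \zeta\big).
$$
Let $M'$ be an independent copy of $M$. Then $\mathbb E\sum_c\nu(c)^2$ is the probability that $y(\zeta_{-M})$ and $y(\zeta_{-M'})$ share a cell and both blocks are active. By (2), these two positions differ by $2^{-j/2}$ times a sum of $|M-M'|$ consecutive $\phi_k$, plus $o(1)$. That sum starts at an active block. Stationarity and Lemma A.1 give
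$$
\mathbb E\sum_c\nu(c)^2\le30D/\sqrt{\eta B}+o(1).
$$
The heavy cells are determined by $\zeta_0$. By Cauchy–Schwarz,
$$
\mathbb E\sum_{c\text{ heavy}}\nu(c)\le\Big(\frac{\sqrt B}{D^3}\cdot\frac{30D}{\sqrt{\eta B}}\Big)^{1/2}+o(1)\le\frac{6\eta^{-1/4}}D+o(1).
$$

*Step 3: conclusion.* Let $\mathcal A$ consist of the states whose position is within $D$ of $y(U_j)$ and not in a heavy cell. These positions lie in at most three cells, so (6) gives $\mathbb E[\rho_j\mathbf 1_{S_0\in\mathcal A}]\le3D^3/\sqrt B$. By Markov's inequality,
$$
\Pr\big(S_0\in\mathcal A,\ \rho_j>3D^4/\sqrt B\big)\le1/D .
$$
Adding the three bounds proves the lemma. □

*Proof of Proposition A.* By (3), $\mathbb E[(\ln\rho_j)_+\mid\mathcal E]\le2/\eta$ for every $j$. For flat $j$ and $b$ large enough that $\sqrt B\ge3D^4$, Lemma A.2 gives
$$
\mathbb E\big[\ln(1/\rho_j)\mid\mathcal E\big]\ge\Big(1-\frac{24\eta^{-5/4}}D-o(1)\Big)\ln\frac{\sqrt B}{3D^4}-\frac2\eta .
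$$
Here $\ln\big(\sqrt B/(3D^4)\big)=(\frac12-\frac\varepsilon2)\ln B-\ln3$. Fix $b$ so large that the right side is at least $(\frac12-\frac{3\varepsilon}4-o(1))\ln B$.

Let $L=\lfloor n/b\rfloor$, and sum over $j=0,b,\dots,(L-1)b$. All but $o(L)$ of these levels are flat. The sum of the $\ln(1/\rho_j)$ telescopes to $\ln(p_0/p_{Lb})\le\ln(1/p_{Lb})$. Since $\mathbb E[1/p_{Lb}]\le N$, Jensen's inequality and (3) give
$$
\ln(2N/\eta)\ \ge\ \mathbb E\big[\ln(1/p_{Lb})\mid\mathcal E\big]\ \ge\ \big(\tfrac12-\tfrac{3\varepsilon}4-o(1)\big)\,n\ln2 .
$$
Hence $N>2^{(1/2-\varepsilon)n}$ for large $n$. □

## B. Proofs of Theorems 3 and 4

Let $\gamma=1-1/T$. An episode of the coin MDP is a nonempty word $\mathbf x$ of signs. We write $P(\mathbf x)$ for its probability, so that $P(x\mathbf x)=\frac\gamma2P(\mathbf x)$.

### B.1. From Polytopes to Hindsight Models

**Lemma B.1.** *Let $\mathcal P=\{y:\ell_z(y)\ge0,\ z=1,\dots,K\}$, where the $\ell_z$ are affine and $\sum_zc_z\ell_z\equiv1$ for some $c_z\ge0$. Let $\Psi_\pm:\mathcal P\to\mathcal P$ be affine, and let $y(+),y(-)\in\mathcal P$. Define $y(x\mathbf x)=\Psi_x(y(\mathbf x))$. Then the coin MDP has a hindsight model with at most $K$ hidden states in which*
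$$
\Pr(Z_0=z\mid\mathbf x)=c_z\,\ell_z(y(\mathbf x)).
$$

*Proof.* By Farkas' lemma, an affine function that is nonnegative on $\mathcal P$ is a nonnegative combination of the $\ell_z$ and the constant 1. The constant is itself such a combination. Hence $\ell_z\circ\Psi_x=\sum_{z'}M_x(z,z')\,\ell_{z'}$ with $M_x\ge0$.

Put $m_z=\sum_{\mathbf x}P(\mathbf x)\,\ell_z(y(\mathbf x))$, and discard the states with $m_z=0$. Start in $z$ with probability $c_zm_z$. From $z$:

- emit $x$ and move to $z'$ with probability $\frac\gamma2M_x(z,z')\,m_{z'}/m_z$;
- emit $x$ and terminate with probability $\frac{1-\gamma}2\,\ell_z(y(x))/m_z$.

Splitting the definition of $m_z$ on the first letter shows that these probabilities sum to one. By induction on the length, $\Pr(\mathbf x\mid Z_0=z)=P(\mathbf x)\,\ell_z(y(\mathbf x))/m_z$. Multiplying by $c_zm_z$ and summing over $z$ gives $P(\mathbf x)$. □

If the reward is required to be a function of the state, store it in the state, which at most doubles $K$.

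### B.2. A Two-State Test and Its Invariant Polygon

Fix an integer $d\ge5$. Put
$$
s_k=\sin\frac{k\pi}{2d+1},\qquad\chi=\cos\frac{\pi}{2d+1},\qquad\kappa=s_1^2=1-\chi^2 .
$$
Then $s_1\le\min(0.29,\,2/d)$. For $u\in[-1,1]$, define the nonnegative matrix
$$
L_u=(1-\kappa)I+\kappa\chi\begin{pmatrix}0&1-u\\1+u&0\end{pmatrix}.
$$
Define nonnegative row vectors $\mathbf n_j=\alpha_j(s_{2j},s_{2j+1})$ for $0\le j\le d$, where $\alpha_0=1/s_1$ and $\alpha_{j+1}=\alpha_js_{2j+1}^2/s_{2j+2}^2$. Thus $\mathbf n_0=(0,1)$. Set $\mathbf n_{-1}=\mathbf n_{d+1}=0$.

The identity $s_k^2-s_{k-1}s_{k+1}=s_1^2$ gives, for $0\le j<d$,
$$
\mathbf n_{j+1}-\mathbf n_j=\alpha_j\,\frac{s_1^2}{s_{2j+2}^2}\,(s_{2j+2},\,-s_{2j+1}).
$$
In particular, the second coordinate of each $\mathbf n_j$ is at most 1. The identity $s_{k-1}+s_{k+1}=2\chi s_k$ gives
$$
\mathbf n_j(L_1-I)=\kappa\alpha_j(s_{2j+2},-s_{2j+1}),\qquad\mathbf n_j(L_{-1}-I)=\kappa\alpha_j(-s_{2j},s_{2j-1}).
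$$
Comparing these formulas, and using $s_0=s_{2d+1}=0$ at the ends, we obtain for $0\le j\le d$
$$
\mathbf n_jL_1=(1-s_{2j+2}^2)\,\mathbf n_j+s_{2j+2}^2\,\mathbf n_{j+1},\qquad
\mathbf n_jL_{-1}=(1-s_{2j-1}^2)\,\mathbf n_j+s_{2j-1}^2\,\mathbf n_{j-1}. \tag{7}
$$
So every $\mathbf n_jL_u$ is a convex combination of the $\mathbf n_k$ and 0.

### B.3. Many Tests Sharing One Polygon

A *$(K,T,h)$-model* is a hindsight model of the coin MDP with horizon $T$ and at most $K$ hidden states, together with a fair label $\sigma\in\{\pm1\}$. The label is drawn jointly with $Z_0$, affects the episode only through $Z_0$, and satisfies $\mathbb E[\sigma G_0]\ge h$. Then $\mathbb E[\sigma V_0]\ge h$, so (1) gives $\mathrm{Gain}_0\ge h^2$.

**Lemma B.2.** *For each $d\ge5$ there is a $(3d+2,\,T,\,d^2/48)$-model with $T\le6\cdot10^d/\kappa^2$.*

*Proof.* Let $\mathcal P$ be the set of points $(F,w^1,\dots,w^d)$, with $F\in\mathbb R$ and $w^k\in\mathbb R^2$, such that
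$$
F\ge0,\qquad w^k\ge0\quad(1\le k\le d),\qquad1-F-\mathbf n_j\sum_kw^k\ge0\quad(0\le j\le d).
$$
There are $3d+2$ inequalities. The identity
$$
1=F+\Big(1-F-\mathbf n_0\sum_kw^k\Big)+\sum_kw_2^k
$$
supplies the weights $c_z$ of Lemma B.1, and gives $F$ weight one.

Let $u(x)=(1-s_1)x-s_1$ and $\mathbf e=(0,1)^\top$. Each of the following affine maps sends $\mathcal P$ into itself, the first by (7):
$$
\begin{aligned}
\text{test}_x&:\ (F,\ L_{u(x)}w^1,\dots,L_{u(x)}w^d),&\qquad\text{restart}&:\ (F,\ (1-F)\mathbf e,\ 0,\dots,0),\\
\text{advance}&:\ (F,\ 0,\ w^1,\dots,w^{d-1}),&\qquad\text{accept}&:\ (F+w_2^d,\ 0,\dots,0).
\end{aligned}
$$
Apply Lemma B.1 with
$$
\Psi_x=(1-\kappa^2)\,\text{test}_x+\frac{\kappa^2}3\,(\text{restart}+\text{advance}+\text{accept}),\qquad y(x)=\Psi_x(0).
$$
Let $\sigma=1$ exactly when $Z_0$ is the state belonging to the inequality $F\ge0$. Then $\Pr(\sigma=1\mid\mathbf x)$ is the coordinate $F$ of $y(\mathbf x)$.

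*The mean state.* Give the rewards mean $\beta$, and let bars denote averages of $y(\mathbf x)$ over episodes. Put $u=u(\beta)$ and $g=\gamma(1-\kappa^2)$. Conditioning on the first step gives
$$
\bar w^1=gL_u\bar w^1+\tfrac{\kappa^2}3(1-\gamma\bar F)\,\mathbf e,\qquad
\bar w^{k+1}=gL_u\bar w^{k+1}+\tfrac{\gamma\kappa^2}3\bar w^k,\qquad
\bar F=\gamma\bar F+\tfrac{\gamma\kappa^2}3\bar w_2^d .
$$
The eigenvalues of $I-gL_u$ are
$$
\mu_\pm=1-g(1-\kappa)\pm g\kappa\chi\sqrt{1-u^2}.
$$
The second matrix in the definition of $L_u$ has zero diagonal and square $(1-u^2)I$. So both diagonal entries of $(I-gL_u)^{-d}$ equal $(\mu_-^{-d}+\mu_+^{-d})/2$. Solving the equations,
$$
\bar F=\frac W{1+\gamma W},\qquad W:=T\gamma^d\Big(\frac{\kappa^2}3\Big)^{d+1}\frac{\mu_-^{-d}+\mu_+^{-d}}2 .
$$

*Choice of horizon.* Take $T\ge\kappa^{-2}$. At $\beta=0$ we have $\sqrt{1-u^2}=\chi$, and therefore
$$
\mu_-=1-g(1-\kappa^2)\in[\kappa^2,3\kappa^2],\qquad\mu_+\ge\kappa .
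$$
Since $\gamma\ge0.9$, it follows that $T\kappa^210^{-d}/6\le W\le T\kappa^23^{-d-1}$. Thus $\bar F<1/2$ at $T=\kappa^{-2}$, and $\bar F\ge1/2$ at $T=6\cdot10^d/\kappa^2$. By continuity, some $T$ in this range makes the label fair.

*Sensitivity.* Let primes denote derivatives in $\beta$ at 0. Then $\mu_+'=-\mu_-'=g\kappa s_1(1-s_1)\ge\kappa s_1/2$. The ratio $\varrho=\mu_-/\mu_+$ is at most $3\kappa\le1/3$. Hence
$$
\frac{W'}W=\frac{d\,\mu_+'}{\mu_-}\cdot\frac{1-\varrho^{d+1}}{1+\varrho^d}\ \ge\ \frac d{12s_1}\ \ge\ \frac{d^2}{24}.
$$
The logarithmic derivative of an episode's probability at $\beta=0$ is $G_0$. Therefore
$$
\mathbb E[\sigma G_0]=2\bar F'=2\bar F(1-\gamma\bar F)\frac{W'}W\ge\frac{d^2}{48}.\qquad\square
$$

### B.4. Composition

**Lemma B.3.** *A $(K_1,T_1,h_1)$-model yields a $(K_1+1,T,h_1)$-model for every $T\ge T_1$. Together with a $(K_2,T_2,h_2)$-model, it yields a $(K_1(K_2+1),\,T_1T_2,\,h_1h_2)$-model. Here $h_1,h_2\ge0$.*

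*Proof.* For the first claim, when the given model stops, terminate with probability $T_1/T$. Otherwise enter one new state, which emits fair signs and terminates with probability $1/T$ per step.

For the second claim, run the second model and keep its label. Replace each sign $x$ that it emits by a whole episode of the first model, conditioned on having label $x$. The replaced signs are i.i.d. and fair, so these inner episodes are i.i.d. with their unconditional law. Their concatenation is a coin episode with termination probability $1/(T_1T_2)$.

It is enough to store the state of the first model, together with the next state of the second model or a stop symbol. An inner episode with label $x$ has mean return $x\,\mathbb E[\sigma G_0]$, where the expectation refers to the first model. So the two correlations multiply. □

*Proof of Theorem 3.* The horizon in Lemma B.2 is $e^{O(d)}$. For (a), take $d=\lfloor(K-3)/3\rfloor$ and extend the horizon by Lemma B.3.

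For (b), fix $d$ with $d^2/48\ge(3d+3)^{2-\varepsilon/2}$. Let $L$ be the largest integer with $(3d+3)^L<K$. Composing $L$ copies of the model in Lemma B.2 uses at most $(3d+3)^L$ states. The horizon is $e^{O(dL)}\le K^{C_\varepsilon}$, and
$$
h\ge\big(K/(3d+3)\big)^{2-\varepsilon/2}.
$$
Extend the horizon by Lemma B.3 and use $\mathrm{Gain}_0\ge h^2$. □

### B.5. Proof of Theorem 4

Discard unreachable hidden states, and let $d_0$ be the initial distribution. Define $y_z(\mathbf x)=\Pr(\mathbf x\mid Z_0=z)/P(\mathbf x)$. Then $y(x\mathbf x)=M_x\,y(\mathbf x)$ for nonnegative matrices $M_\pm$. For a word $\mathbf x'$, let $M_{\mathbf x'}$ be the corresponding product.

Because the model reproduces the coin MDP, every $y(\mathbf x)$ lies in
$$
\mathcal P=\{y\ge0:\ d_0M_{\mathbf x'}\,y=1\text{ for every word }\mathbf x',\text{ including the empty word}\}.
$$
This set is invariant under $M_\pm$. It is bounded, since every state is reachable. It is the intersection of an orthant with an affine subspace, so distinct vertices have distinct supports, and there are at most $2^K$ vertices.

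Build a backward model on these vertices. On reading the last reward $x$, it draws a vertex with mean $y(x)$. On reading an earlier reward $x$ at vertex $y$, it draws a vertex with mean $M_xy$. From its final vertex $y$, draw $z$ with probability $d_0(z)y_z$. The pair consisting of $z$ and the episode has the same law as $(Z_0,H)$ in the original model. By Jensen's inequality and Proposition 1, $\mathbb EV_0^2\le4^K$. The theorem follows from (1). □
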